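# Repairing Partially Directed Graphical Models Is Fixed-Parameter Tractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partially directed graph learned from finite data may have no consistent DAG extension. It then represents no causal model, and its maximal orientation is undefined. We study the task of finding at most $k$ variables whose removal makes such a graph extendable. This task contains both Directed Feedback Vertex Set and Chordal Vertex Deletion. We solve it deterministically in time $2^{O(k\log k)}n^{O(1)}$, with no restriction on the graph. The proof rests on a Helly property of potential-sink elimination. Within the same time bound, we compute maximal orientations that tolerate $k$ faulty variables, and we restore the consistency of background knowledge by retracting at most $k$ orientations. In contrast, the task becomes W[2]-hard if unshielded triples may be declared ambiguous.

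## 1 Introduction

Constraint-based causal discovery, of which the PC algorithm (Spirtes et al., 2000) is the standard example, first estimates the adjacencies and v-structures of an unknown directed acyclic graph (DAG). The result is a partially directed graph $G$. It stands for its *consistent extensions*, the DAGs that orient its undirected edges without adding a v-structure. Later steps, such as the maximal orientation of $G$ by the rules of Meek (1995), presuppose that an extension exists.

One wrong test can invalidate this assumption. Neither the path $a\to b-c\leftarrow d$ nor an undirected chordless cycle of length four has an extension. An extension algorithm then reports failure, even if all the inconsistencies stem from a few variables among thousands.

We ask for these variables: *can $G$ be made extendable by deleting at most $k$ vertices?* If the PC algorithm errs on $e$ pairs of variables, then $k=2e$ suffices (Lemma 1). The problem is NP-hard, and trying all deletion sets takes time $n^{k+O(1)}$. Our aim is a *fixed-parameter* algorithm, in which the exponent of $n$ does not depend on $k$.

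**Previous Work.** For $k=0$, Dor and Tarsi (1992) gave a polynomial-time algorithm that repeatedly removes a potential-sink. Wienöbst et al. (2021) reached time $O(n^3)$. Luttermann et al. (2023) gave simple, practical variants and used them for the maximal orientation task, where they assume an extendable input. Conflicts between tests have been resolved by general-purpose exact optimization (Hyttinen et al., 2014; Russo et al., 2026). We know of no bound better than $n^{k+O(1)}$ for the deletion problem.

Two special cases are central problems of parameterized complexity.

- If all edges are directed, extendable means acyclic, and the problem is Directed Feedback Vertex Set. Chen et al. (2008) solved it in time $2^{O(k\log k)}n^{O(1)}$. The dependence on $k$ has recently been improved (arXiv:2612.23251).
- If all edges are undirected, extendable means chordal, and the problem is Chordal Vertex Deletion. Marx (2010) proved it fixed-parameter tractable, and Cao and Marx (2016) obtained time $2^{O(k\log k)}n^{O(1)}$. See also Guillemot (2026).

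The first line of work uses cuts in a fixed digraph, and the second uses clique trees. In the mixed problem the skeleton may be far from chordal, and the forced edge directions depend on which vertices are deleted. As the path above shows, an obstruction need not contain a cycle at all.

**Our contributions.** We solve the general problem in time $2^{O(k\log k)}n^{O(1)}$ (Theorem 1), which unifies the two tractability theorems. The structural ingredient is that a vertex set can be eliminated by the Dor–Tarsi procedure whenever it can be eliminated in the presence of any *two* other vertices (Lemma 2). We then derive algorithms for maximal orientation under errors and for inconsistent background knowledge (Theorem 2). Finally, we show that tractability is lost with ambiguous triples (Theorem 3).

We use several known techniques. Iterative compression is due to Reed et al. (2004). Pushing a solution to a farthest cut goes back to Marx (2006), and starting from the last vertex of a known solution follows Chen et al. (2008). Deletion sets that hit every obstruction several times appear in kernelization (Jansen and Pilipczuk, 2017; Agrawal et al., 2017, 2019). Our removable sets play the role of the simplicial sets of Cao and Marx (2016).

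## 2 Preliminaries

A partially directed graph $G=(V,A,E)$ has $n$ vertices, arcs $A$ and undirected edges $E$, with at most one edge per pair of vertices. We permit directed cycles; if there are none, $G$ is a PDAG. We write $x\sim y$ for adjacency, $\mathrm{Ne}(v)$ for the set of neighbors of $v$, and $\mathrm{Ne}[v]=\mathrm{Ne}(v)\cup\{v\}$.

Paths, cliques and connectivity in $G$ refer to the skeleton. A *hole* is a chordless cycle with at least four vertices. A *v-structure* is an induced subgraph $x\to v\leftarrow y$, with *tails* $x,y$ and *center* $v$.

**Definition 1.** A *consistent extension* of $G$ is a DAG with the skeleton and the v-structures of $G$ that contains $A$. The set of these DAGs is $[G]$, and $G$ is *extendable* if $[G]\neq\emptyset$.

Three consequences are immediate.

- **(E1)** If $D\in[G]$, then $D[S]\in[G[S]]$ for all $S\subseteq V$.
- **(E2)** Every hole of an extendable graph contains a v-structure, centered at its last vertex in a topological ordering of an extension.
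- **(E3)** If a chordless path contains no v-structure and its first edge points forward in $D\in[G]$, then all its edges point forward in $D$.

A *forbidden pair* of $v$ consists of two distinct nonadjacent neighbors $x,y$ of $v$ that do not form a v-structure with center $v$. In every extension, $x$ or $y$ is a child of $v$. A *potential-sink* is a vertex with no outgoing arc and no forbidden pair.

A set $R$ is *removable* in $G$ if its vertices can be deleted one by one, each being a potential-sink when it is deleted. A potential-sink remains one when other vertices are deleted. Hence $R$ stays removable in every induced subgraph that contains it.

**Fact 1** (Dor and Tarsi, 1992). *$G$ is extendable if and only if $V$ is removable, and an extension can then be found in polynomial time. If $R$ is removable, then $G$ is extendable if and only if $G-R$ is.*

The DAGs with a given skeleton and given v-structures form a Markov equivalence class. Its *CPDAG* directs exactly those edges on which all members agree.

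**Fact 2** (Andersson et al., 1997). *No arc of a CPDAG joins two vertices of the same undirected component. Orienting each undirected component acyclically and without v-structures yields a member of the class.*

**Fact 3** (Dirac, 1961). *An undirected graph without holes is complete or has two nonadjacent simplicial vertices, that is, vertices whose neighborhoods are cliques.*

Call $X\subseteq V$ a *repair set* if $G-X$ is extendable. We allow some vertices to be protected from deletion.

> **Problem 1** (REPAIR).
> *Input:* A partially directed graph $G$, a set $U\subseteq V$, and an integer $k\ge0$.
> *Output:* A *solution*, that is, a repair set $X\subseteq V\setminus U$ with $|X|\le k$, or $\bot$ if there is none.

Directed Feedback Vertex Set is a special case even for PDAGs. Given a loopless digraph, replace each vertex $v$ by an undirected edge $v^- - v^+$ and each arc $(u,v)$ by $u^+\to v^-$. By (E3), a repair set must meet the image of every directed cycle. Conversely, delete $v^-$ for each $v$ in a feedback vertex set and orient the remaining edges as $v^-\to v^+$. This gives an extension.

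To interpret $k$, recall that the PC algorithm either declares a pair adjacent or records a separating set for it. It then orients each unshielded triple as a v-structure if its middle vertex is not in the set recorded for its ends. Let $G$ be the result, with contradictory orientations resolved arbitrarily. A pair is *faulty* if its adjacency is wrong or its recorded set does not d-separate it in the true DAG $D^*$.

**Lemma 1.** *Let $X$ be the set of vertices that occur in faulty pairs. Then $D^*-X\in[G-X]$.*

*Proof.* The skeletons agree outside $X$. A triple with two vertices outside $X$ contains no faulty pair. It is therefore oriented if and only if it is a v-structure of $D^*$. Every arc of $G-X$ comes from such a triple and so belongs to $D^*$. Likewise, every v-structure of $D^*-X$ is found. ∎

## 3 A Fixed-Parameter Algorithm for Repair

**Theorem 1.** *REPAIR can be solved deterministically in time $2^{O(k\log k)}n^{O(1)}$.*

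We first prove the Helly property. We then reduce to instances that come with four disjoint repair sets. In such an instance, we can list $O(k^4)$ vertices of which one belongs to a solution, if a solution exists.

### 3.1 Two Outside Vertices Suffice

The following proof uses the projection argument familiar from gated sets (Dress and Scharlau, 1987). Fact 2 supplies the projection.

**Lemma 2.** *Let $R\subseteq V$. If $R$ is removable in $G[R\cup S]$ for every $S\subseteq V\setminus R$ with $|S|\le2$, then $R$ is removable in $G$.*

*Proof.* For $\rho\in[G[R]]$ and $y\notin R$, let $\rho^y$ be obtained by adding $y$ and directing its edges into $R$. Say that $\rho$ *fits* $y$ if $\rho^y\in[G[R\cup\{y\}]]$. This is equivalent to two conditions:

- no arc of $G$ leads from $R$ to $y$;
- $\rho$ has no edge $u\to v$ for which $\{u,y\}$ is a forbidden pair of $v$.

Thus fitting is a condition on the edges of $\rho$ taken one at a time.

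For any $S\subseteq V\setminus R$, the set $R$ is removable in $G[R\cup S]$ if and only if no vertex of $R$ has a forbidden pair within $S$ and some $\rho\in[G[R]]$ fits all of $S$. For one direction, orient each edge towards the end that is deleted first. For the other, delete in reverse topological order. By the hypothesis, it remains only to find a $\rho$ that fits all of $V\setminus R=\{y_1,\dots,y_r\}$.

Start with any $\rho\in[G[R]]$. Suppose that $\rho$ fits $y_1,\dots,y_{j-1}$, and put $y=y_j$. For each $\tau$ that fits $y$, add to $\tau^y$ two new vertices whose only edges are arcs into $y$. The resulting DAGs lie in one Markov equivalence class. Let $\mathcal C$ be its CPDAG.

In every member of this class, $y$ has exactly the two new vertices as parents, since any further parent would create a new v-structure. So all undirected edges of $\mathcal C$ lie in $R$. The v-structures of $G[R]$ are directed in $\mathcal C$, so by Fact 2 none lies within an undirected component. Hence $\rho$ orients each component acyclically and without v-structures.

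Orient the undirected edges of $\mathcal C$ as in $\rho$. By Fact 2 we obtain a member of the class. Let $\rho'$ be its restriction to $R$. For every $\tau$ that fits $y$,

$$\text{each edge of }\rho'\text{ is oriented as in }\rho\text{ or as in }\tau. \tag{1}$$

In particular, $\rho'$ contains the arcs of $G[R]$. Adding $y$ to $\rho'$ as a source gives the same v-structures as in $\tau^y$. Therefore $\rho'\in[G[R]]$, and $\rho'$ fits $y$.

For $i<j$, the hypothesis gives a $\tau$ that fits both $y_i$ and $y$. Since $\rho$ also fits $y_i$, (1) shows that $\rho'$ fits $y_i$. Induction on $j$ completes the proof. ∎

### 3.2 Reduction to Four Disjoint Repair Sets

**Proposition 1.** *Let $(G,U,k)$ be an instance with $k\ge1$ in which $G$ is nonempty and has no potential-sink. Let pairwise disjoint repair sets $W_1,\dots,W_4\subseteq U$ be given, with union $W$. In polynomial time one can compute a set $F$ of $O(|W|k^3)$ vertices such that, if a solution exists, some solution meets $F$.*

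We prove the proposition in Sections 3.3–3.6. Algorithm 1 obtains the four repair sets by nesting iterative compression four times.

> **Algorithm 1:** $\mathrm{Solve}(G,U,k;W_1,\dots,W_j)$
> *Input:* An instance and pairwise disjoint repair sets $W_1,\dots,W_j\subseteq U$, where $0\le j\le4$.
> *Output:* A solution or $\bot$.
>
> If $j<4$:
> 1. If $G[U]$ is not extendable, return $\bot$. Otherwise set $X:=\emptyset$ and list $V\setminus U$ as $v_1,\dots,v_r$.
> 2. For $t=1,\dots,r$:
>    - Set $G_t:=G[U\cup\{v_1,\dots,v_t\}]$ and $M:=X\cup\{v_t\}$.
>    - For each $M'\subseteq M$ with $|M'|\le k$, call $\mathrm{Solve}(G_t-M',\,U\cup(M\setminus M'),\,k-|M'|;\,W_1,\dots,W_j,M\setminus M')$.
>    - If some call returns a set $X''$, set $X:=M'\cup X''$. Otherwise return $\bot$.
> 3. Return $X$.
>
> If $j=4$:
>
> 4. Delete potential-sinks from $G$, and from $U$ and the $W_i$, as long as possible.
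> 5. If $G$ is empty, return $\emptyset$. Otherwise, if $k=0$, return $\bot$.
> 6. Compute $F$ by Proposition 1. For each $v\in F\setminus U$, call $\mathrm{Solve}(G-v,U,k-1;W_1,\dots,W_4)$. If it returns a set $X$, return $X\cup\{v\}$.
> 7. Return $\bot$.

*Proof of Theorem 1 from Proposition 1.* Run Algorithm 1 with $j=0$. By (E1), the sets $W_i$ remain repair sets in all calls.

At the start of iteration $t$ of step 2, $X$ is a solution for $G_t-v_t$. So $M$ is a repair set of $G_t$ that avoids $U$, and the recursive calls have valid inputs. Any solution for $G_t$ meets $M$ in one of the sets $M'$ that are tried, and the corresponding call succeeds. If $G_t$ has no solution, then $G$ has none. Step 4 is safe by Fact 1, and step 6 is exhaustive by Proposition 1.

Each call with $j<4$ makes at most $2^{k+1}n$ calls. Throughout, $|W_i|\le k+1$ for the original $k$. The recursion with $j=4$ therefore has depth at most $k$ and branching degree $O(k^4)$. The total time is $(2^{k+1}n)^4\,2^{O(k\log k)}n^{O(1)}$. ∎

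### 3.3 Moving a Solution to a Cut

For the rest of Section 3, fix an instance as in Proposition 1. An induced subgraph with at most three vertices of $W$ avoids some $W_i$. Hence

$$\text{every induced subgraph with at most three vertices of }W\text{ is extendable.} \tag{2}$$

For the analysis, fix a solution $X$ and some $D\in[G-X]$. All sets that we compute are computed in polynomial time without knowledge of $X$ or $D$. From now on, "arc" means an arc of $G$.

Let $\mathrm{De}(v)$ be the set of descendants of $v$ in $D$, including $v$. A vertex $v$ is *late* if $v\notin X$ and $\mathrm{De}(v)\cap W=\emptyset$. Descendants of late vertices are late. A set is *useful* if it meets some solution, not necessarily $X$. We will compute a small useful set from any late vertex.

We use the next lemma for three different digraphs. Let $\Gamma$ be a digraph on a subset of $V$, with a set $T$ of *terminals* and a *source* $s\notin T$. A *region* is a set $Z\ni s$ of non-terminals, all reachable from $s$ in $\Gamma[Z]$. Its *boundary* $\partial Z$ consists of the vertices outside $Z$ that have an in-neighbor in $Z$.

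**Lemma 3.** *Suppose that every region has a nonempty boundary. One can compute a set $F\ni s$ of $O(k^2)$ vertices, at most $k+1$ of them terminals, such that $X$ meets $F$ or one of the following holds.*

*(a) In $\Gamma-X$, some path from $s$ ends at a terminal in $F$ and contains no other terminal.*

*(b) There are a region $Z$ and a nonempty set $Y\subseteq(\partial Z\cap F)\setminus U$ with $|Y|\le|X\cap Z|$, such that every $y\in\partial Z\setminus Y$ is a non-terminal reachable from $s$ in $\Gamma[Z\cup\{y\}]-X$.*

*Proof.* Put $B_1=Y_0=\{s\}$. At the start of round $j$, the set $B_j$ is a region, and every edge leaving it starts in $Y_{j-1}$.

Call a family of paths from $B_j$ to $T$ *independent* if no vertex outside $B_j\cup U$ lies on two of them. Repeated paths are allowed. We may assume that each path starts in $Y_{j-1}$, avoids $B_j$ afterwards, and meets $T$ only at its end. If there are $k+1$ independent paths, record their ends and stop.

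Otherwise let $\lambda_j\le k$ be the maximum number of independent paths. By the max-flow min-cut theorem, $\lambda_j$ is the least value of $|\partial Z|$ over regions $Z\supseteq B_j$ with $\partial Z\cap U=\emptyset$. Using repeated flow computations, find an inclusion-maximal such region $Z_j$ with $|\partial Z_j|=\lambda_j$. Put $Y_j=\partial Z_j$. If $Y_j$ contains a terminal, stop. Otherwise continue with $B_{j+1}=Z_j\cup Y_j$.

Since $Y_j\ne\emptyset$, the maximality of $Z_j$ implies that the next round has more than $\lambda_j$ independent paths. So there are at most $k+1$ rounds. Let $F$ consist of all the sets $Y_j$ and the recorded ends. It satisfies the size bounds.

Assume $X\cap F=\emptyset$. Call $s$ *open*, and for $j\ge1$ call $y\in Y_j$ *open* if it is reachable from $s$ in $\Gamma[Z_j\cup\{y\}]-X$.

Suppose that all vertices of all $Y_j$ are open. If the last $Y_j$ contains a terminal, (a) holds. Otherwise $X$ misses one of the $k+1$ independent paths, because it avoids $U$ and their starting vertices. Again (a) holds.

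In the remaining case, take the least $j$ for which the set $Y$ of non-open vertices of $Y_j$ is nonempty. If $Y_j$ contains an open terminal, (a) holds, so assume that it does not. The $\lambda_j$ independent paths first leave $Z_j$ at the $\lambda_j$ distinct vertices of $Y_j$. Each starts at an open vertex. For $y\in Y$, the path that leaves at $y$ must therefore meet $X$ before $y$, in $Z_j\setminus(B_j\cup U)$. By independence, these vertices of $X$ are distinct. Thus (b) holds with $Z=Z_j$. ∎

In case (b) we always write

$$X'=(X\setminus Z)\cup Y .$$

This set avoids $U$, has at most $k$ vertices, and meets $F$. We will use the following rule:

$$\text{if some set containing }X\cap Z\text{ is removable in }G-X',\text{ then }F\text{ is useful.} \tag{3}$$

Indeed, removing that set leaves an induced subgraph of $G-X$. By Fact 1, $X'$ is then a solution.

### 3.4 Marked Vertices

We distinguish the vertices near which the arcs of $G$ force orientations. A vertex $v$ is *marked* if one of the following holds.

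- **(M1)** There are an arc $v\to u$ and a vertex $z\in\mathrm{Ne}(u)\setminus\mathrm{Ne}[v]$.
- **(M2)** There are an arc $q\to v$ and an edge $v-u$ or $v\to u$ with $u\not\sim q$.
- **(M3)** The tails $x,y$ of some v-structure form a forbidden pair of $v$.

The other vertices named in a condition are its *witnesses*.

**Lemma 4.** *For each marked vertex $v$, one can compute a set $F(v)$ of size $O(k^2)$ that is useful if $v$ is late.*

*Proof.* Fix a condition and its witnesses, and put the witnesses into $F(v)$. In the analysis we may assume that $v$ is late and that $X$ contains no witness. In case (M3), one of $x,y$ is a child of $v$ in $D$ and hence late. Both satisfy (M1), so we add the sets obtained for them from that condition.

It remains to treat (M1) and (M2). We define two vertices $s$ and $q$.

- In case (M1), if $z\to u$ is an arc, let $s=u$ and $q=z$.
- In case (M1) otherwise, let $s=z$ and $q=v$.
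- In case (M2), let $s=u$ and keep $q$.

By (E3), $s\in\mathrm{De}(v)$. So we need do nothing more if $s\in W$. Renumber the repair sets so that $q\notin W_1\cup W_2\cup W_3$, and compute $D_i\in[G-W_i]$ for $i=1,2,3$. Let $\Gamma$ be the union of these three DAGs, with source $s$ and terminals $W$.

*Step 1: every region $Z$ is removable in $G-\partial Z$.* Let $S$ consist of at most two vertices outside $Z\cup\partial Z$. Choose $i\le3$ with $S\cap W_i=\emptyset$. Then $D_i$ contains $Z\cup S$ and has no edge from $Z$ to $S$. Deleting $Z$ in reverse topological order of $D_i$ shows that $Z$ is removable in $G[Z\cup S]$. Lemma 2 gives the claim.

Since $G$ has no potential-sink, every boundary is nonempty. We apply Lemma 3 and add its set $F$ to $F(v)$.

*Step 2: every vertex reachable from $s$ in $\Gamma-X$ is late.* Let $V'=V\setminus(X\cup W_1\cup W_2\cup W_3)$. Call a vertex $c$ *pinned* if $G[V']$ contains one of these certificates:

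1. a v-structure $t\to c\leftarrow t'$ in which $t$ is late;
2. a chordless path $c_0,c_1,\dots,c_\ell=c$ with $\ell\ge2$ that is directed forward in $D$, where $c_0\to c_1$ is an arc and $c_1$ is late.

Pinned vertices are late. The source $s$ is pinned by the triple consisting of $v$ and its witnesses.

Let $c$ be pinned, and let $c\to d$ be an edge of $D_i$ with $d\notin X$. We show that $d$ is pinned. It suffices to find a certificate in $G[V'\cup\{d\}]$, because $d$ is then late and so lies in $V'$. Both $D$ and $D_i$ restrict to extensions of this graph. By (E3), a chordless path in it that starts with a forward arc is directed in $D$ if and only if it is directed in $D_i$.

Suppose that $c$ has a certificate of the first kind. Then $d\ne t,t'$. If $d$ is adjacent to both, the acyclicity of $D_i$ gives the v-structure $t\to d\leftarrow t'$. This is a certificate for $d$. Otherwise $t,c,d$ or $t',c,d$ is a certificate of the second kind.

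Suppose that $c$ has a certificate of the second kind. Its path is directed in $D_i$, so it does not contain $d$. Let $j$ be least with $c_j\sim d$. By acyclicity, $c_j\to d$ in $D_i$. If $j\ge1$, then $c_0,\dots,c_j,d$ is a certificate of the second kind. If $j=0$, then $c\to d\leftarrow c_0$ is a v-structure of $D_i$, since $\ell\ge2$. It is therefore a v-structure of $G$, and its tail $c$ is late.

*Step 3: $F$ is useful.* Step 2 excludes case (a) of Lemma 3. In case (b), let $R$ be the set of vertices reachable from $s$ in $\Gamma-X'$. It contains $Z$.

Consider a path in $\Gamma-X'$ from $s$ to a vertex outside $Z$. After its last vertex in $Z$, it enters $\partial Z\setminus Y$ and then avoids $X$. Its end is thus reachable from $s$ in $\Gamma-X$, and is late by Step 2. Hence $R$ avoids $W$ and is a region with $\partial R\subseteq X'$. By Step 1 it is removable in $G-X'$, and (3) applies. ∎

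### 3.5 Plain Vertices

A vertex is *plain* if it is neither marked nor in $W$. We show that a connected set of plain vertices behaves like a chordal graph with a common set of parents.

**Lemma 5.** *Let $p$ be plain.*

1. *If $p\to u$ is an arc, then $\mathrm{Ne}[u]\subseteq\mathrm{Ne}[p]$. In particular, $p$ is not a tail of a v-structure.*
2. *If $u\sim p$ is plain and $x\to p\leftarrow y$ is a v-structure, then so is $x\to u\leftarrow y$.*
3. *Let $p\to u$ be an arc with $u$ plain, and let $p,u\in S\subseteq V$. If $p$ has no forbidden pair in $G[S]$, then $u$ has none in $G[S]$.*
4. *If $p\notin X$, then all $D$-parents of vertices in $\mathrm{De}(p)\cap\mathrm{Ne}[p]$ lie in $\mathrm{Ne}[p]$. Hence $\mathrm{De}(p)\setminus\mathrm{Ne}[p]$ is closed under taking $D$-children.*

*Proof.* Item 1 is the negation of (M1).

For item 2, we have $u\neq x,y$ by item 1. Suppose that $u\not\sim x$. If $u\to p$ is an arc, then $u$ satisfies (M1). Otherwise $p$ satisfies (M2). So $u\sim x$, and likewise $u\sim y$. Since $u$ does not satisfy (M3), $x\to u\leftarrow y$ is a v-structure.

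For item 3, let $x,y\in S$ be nonadjacent neighbors of $u$. They lie in $\mathrm{Ne}[p]$ by item 1, and so neither equals $p$. By assumption they form a v-structure at $p$. Now apply item 2.

For item 4, the claim is clear for $p$ itself. If $u\in\mathrm{De}(p)\cap\mathrm{Ne}(p)$, then $p\to u$ in $D$. A parent of $u$ outside $\mathrm{Ne}[p]$ would make $p$ a tail of a v-structure. ∎

**Lemma 6.** *Let $C$ be a connected set of plain vertices. Let $S\subseteq V$ be such that any two nonadjacent vertices of $S$ are the tails of a v-structure centered in $C$. Then every nonempty $R\subseteq C\setminus S$ contains a vertex with no forbidden pair in $G[R\cup S]$.*

*Proof.* By Lemma 5(2), any two nonadjacent vertices of $S$ form a v-structure at *every* vertex of $C$. Let $S_0$ consist of those vertices of $S$ that are adjacent to all other vertices of $S$. This set is a clique.

A hole in $G[R\cup S_0]$ has at most two vertices in $S_0$, and hence at most two in $W$. By (2) and (E2), it contains a v-structure. Its tails are nonadjacent, so one of them lies in $R$. This contradicts Lemma 5(1). There is thus no hole, and Fact 3 gives a vertex $v\in R$ that is simplicial in $G[R\cup S_0]$.

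Let $x,y\in R\cup S$ be nonadjacent neighbors of $v$. One of them, say $x$, lies in $S\setminus S_0$. Then $x$ is adjacent to all of $R$, so $y\in S$. Hence $x\to v\leftarrow y$ is a v-structure. ∎

In the next two lemmas, the terminals are the non-plain vertices of $\Gamma$. The output consists of the set $F$ from Lemma 3 and the sets $F(t)$ from Lemma 4 for the marked terminals $t\in F$. It has size $O(k^3)$. A late terminal is not in $W$ and so is marked. In case (a), it therefore suffices to show that the terminal reached is late.

**Lemma 7.** *Let $p$ be plain and have no forbidden pair. One can compute a set of size $O(k^3)$ that is useful if $p$ is late.*

*Proof.* Let $\Gamma=(V,A)$, with source $p$. By Lemma 5(1) and (3), every vertex $v$ of a region $Z$ satisfies $\mathrm{Ne}[v]\subseteq\mathrm{Ne}[p]$ and has no forbidden pair. The arcs within $Z$ form no directed cycle, by (2). So $Z$ is removable in $G-\partial Z$. Every boundary is thus nonempty, and Lemma 3 applies.

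Assume that $p$ is late. In case (a), the terminal reached lies in $\mathrm{De}(p)$ and is late.

In case (b), put $L=\mathrm{De}(p)\setminus\mathrm{Ne}[p]$. This set avoids $X'$, because $Y\subseteq\mathrm{Ne}[p]$. It has no neighbor in $Z$, so its neighbors in $G-X'$ all lie outside $X$. It is closed under $D$-children by Lemma 5(4). Hence $L$ is removable in $G-X'$, in reverse topological order of $D$.

Let $H=G-X'-L$ and

$$R=\bigl(Z\cup(\mathrm{De}(p)\cap\mathrm{Ne}[p])\bigr)\setminus Y .$$

We show that $R$ is removable in $H$. Then (3), applied to $L\cup R$, completes the proof.

First, no arc of $H$ leaves $R$. An arc from $Z$ ends in $Z$, in $Y$, or in $\partial Z\setminus Y\subseteq\mathrm{De}(p)$. An arc from $\mathrm{De}(p)$ ends in $\mathrm{De}(p)$ or in $X\subseteq Z\cup X'$. Moreover, $R$ avoids $W$, so it contains no directed cycle of arcs.

It remains to check that no $u\in R$ has a forbidden pair in $H$. This is known for $u\in Z$, so let $u\in\mathrm{De}(p)\cap\mathrm{Ne}(p)$. Every neighbor of $u$ in $H$ lies in $Z$, or is a $D$-parent of $u$, or is a $D$-child of $u$ outside $L$. In each case it lies in $\mathrm{Ne}[p]$, by Lemma 5(4) for the parents.

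Two nonadjacent neighbors $x,y$ of $u$ in $H$ therefore form a v-structure at $p$. They are not plain, so they lie outside $Z$, and hence outside $X$. Since $p\to u$ in $D$, acyclicity gives $x\to u\leftarrow y$ in $D$. This is a v-structure of $G$, as required. ∎

**Lemma 8.** *Let $p$ and $a$ be adjacent plain vertices with $\mathrm{Ne}(a)\not\subseteq\mathrm{Ne}[p]$. One can compute a set of size $O(k^3)$ that is useful if $p$ is late and $p\to a$ is an edge of $D$.*

*Proof.* Let $\Gamma$ be the skeleton of $G$ on $(V\setminus\mathrm{Ne}[p])\cup\{a\}$, with every edge taken in both directions. The source is $a$.

*Step 1: for every region $Z$, the set $Z\setminus\{a\}$ is removable in $G-\partial Z$.* It suffices to treat one connected component $K$ of $Z\setminus\{a\}$. Let $S$ be the set of neighbors of $K$ outside $K$ in $G-\partial Z$. Then $S\subseteq\mathrm{Ne}(p)$.

Let $x,y\in S$ be nonadjacent. A shortest path from $x$ to $y$ with interior in $K$ forms a hole together with $p$. All its vertices other than $x,y$ are plain. By (2) and (E2), the hole contains a v-structure, and by Lemma 5(1) its tails are $x,y$. Thus Lemma 6 applies to $S$ and $C=Z\cup\{p\}$.

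Every nonempty $R\subseteq K$ therefore has a vertex with no forbidden pair in $G[R\cup S]$. From this vertex, follow arcs within $R$ as long as possible. The walk ends by (2), and its last vertex has no forbidden pair by Lemma 5(3). That vertex has no arc into $S$ by Lemma 5(1), because $p$ is adjacent to all of $S$ and to none of $R$. So it is a potential-sink of $G[R\cup S]$. Repeating this argument removes $K$.

We have $\partial\{a\}\neq\emptyset$ by assumption. Every other boundary is nonempty by Step 1. So Lemma 3 applies.

*Step 2: paths through plain vertices are directed.* Assume that $p$ is late and that $p\to a$ in $D$. Take a chordless path from $a$ in $\Gamma-X$ whose vertices, except possibly the last, are plain. It stays chordless when $p$ is prepended. The longer path contains no v-structure, by Lemma 5(1), and so it is directed forward in $D$ by (E3). In case (a), shortening the given path to a chordless one shows that the terminal reached is late.

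*Step 3: case (b).* By Step 2, each $y\in\partial Z\setminus Y$ lies in $\mathrm{De}(p)$ and has a $D$-parent $u\in Z$. A vertex of $\Gamma$ outside $Z\cup\partial Z$ is not adjacent to $u$, and $u$ is not a tail of a v-structure. Hence

$$\text{every }\Gamma\text{-neighbor of }y\text{ outside }Z\cup\partial Z\cup X\text{ is a }D\text{-child of }y. \tag{4}$$

Let $L=\mathrm{De}(p)\setminus(\mathrm{Ne}[p]\cup Z\cup\partial Z)$. This set avoids $X'$. It has no neighbor in $Z$, so its neighbors in $G-X'$ lie outside $X$. By Lemma 5(4) and (4), all $D$-children of its vertices lie in $L\cup Y$. Thus $L$ is removable in $G-X'$, in reverse topological order of $D$.

The set $Z^+=Z\cup(\partial Z\setminus Y)$ is a region that avoids $X'\cup L$. By (4), $\partial Z^+\subseteq X'\cup L$. Step 1 now shows that $Z^+\setminus\{a\}$ is removable in $G-X'-L$. Since $a\notin X$, this set contains $X\cap Z$, and (3) applies. ∎

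### 3.6 Proof of Proposition 1

**Lemma 9.** *For every vertex $p\notin W$, one can compute a set of size $O(k^3)$ that is useful if $p$ is late.*

*Proof.* By Lemmas 4 and 7, we may assume that $p$ is plain and has a forbidden pair. Let $S$ consist of the neighbors $a$ of $p$ such that

1. $a$ is not plain, or
2. $a$ is plain and has no forbidden pair, or
3. $a$ is plain and $\mathrm{Ne}(a)\not\subseteq\mathrm{Ne}[p]$.

We claim that $S$ contains a forbidden pair of $p$. Otherwise Lemma 6 applies to $S$ and $C=R=\mathrm{Ne}[p]\setminus S$. It gives a vertex of $R$ with no forbidden pair in $G[\mathrm{Ne}[p]]$. But every vertex of $R$ has a forbidden pair in $G$ and has all its neighbors in $\mathrm{Ne}[p]$. This contradiction proves the claim.

Fix such a pair $\{x,y\}$ and output it. For each $a\in\{x,y\}\setminus W$, also output the set given by Lemma 4 for $a$, by Lemma 7 for $a$, or by Lemma 8 for $(p,a)$, according to the three cases.

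Let $p$ be late. If $X$ meets $\{x,y\}$, the output is useful. Otherwise some $a\in\{x,y\}$ is a $D$-child of $p$. Then $a$ is late, and the set output for it is useful. ∎

*Proof of Proposition 1.* Since $G$ is not extendable, $W\neq\emptyset$. No $w\in W$ is a potential-sink. So we can choose a set $P_w$ that consists either of the head of an arc leaving $w$ or of a forbidden pair of $w$. Let $F$ contain all the $P_w$, together with the sets of Lemma 9 for their vertices outside $W$. Then $|F|=O(|W|k^3)$.

Let $w$ be the last vertex of $W$ in a topological ordering of $D$. All its $D$-children are late. The set $P_w$ meets $X$ or contains a $D$-child of $w$. In both cases $F$ is useful. ∎

This completes the proof of Theorem 1.

## 4 Application to Maximal Orientations

### 4.1 Faulty Variables and Inconsistent Background Knowledge

Let $u-v$ be an undirected edge of $G$. Call $u\to v$ *$k$-possible* if it occurs in some $D\in[G-X]$ with $|X|\le k$ and $u,v\notin X$. For extendable $G$, the maximal orientation directs exactly those undirected edges that have a single $0$-possible direction.

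For larger $k$, the notion remains meaningful when $G$ is not extendable. In the setting of Lemma 1, suppose that at most $k$ variables occur in faulty pairs and that $u,v$ are not among them. Then the true direction of $u-v$ is $k$-possible.

**Theorem 2.** *The following tasks can be solved in time $2^{O(k\log k)}n^{O(1)}$ for every partially directed graph $G$.*

1. *List all $k$-possible directions of the undirected edges.*
2. *Given a set $B$ of required directions for undirected edges, find at most $k$ of them whose retraction leaves a set contained in some $D\in[G]$, or report that this is impossible.*

*Proof.* For a set $B$ of directions, build a graph $G_B$ as follows. For each $b=(u,v)\in B$, add a copy $z_b$ of $v$. A vertex of $G$ and its copies form a *class*. Join the vertices of each class by undirected edges. Join vertices of different classes in the same way as their originals. Finally, orient $u\to z_b\to v$ for each $b=(u,v)$.

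We claim that $G_B$ is extendable if and only if some $D\in[G]$ contains $B$. An extension of $G_B$ restricts to an extension of the induced subgraph $G$, and this contains $B$ by acyclicity.

Conversely, let $D\in[G]$ contain $B$. Order the classes by a topological ordering of $D$, with each original last in its class. The resulting DAG contains all arcs of $G_B$. Vertices of one class have the same closed neighborhood, so each v-structure of this DAG involves three different classes. Their originals form a v-structure of $D$, and hence of $G$. Both of its edges are therefore arcs of $G_B$. This proves the claim.

For task 1, let $b=(u,v)$. By the claim, $u\to v$ is $k$-possible if and only if the instance $(G_{\{b\}},\{u,v,z_b\},k)$ has a solution. For task 2, note that $G_B-z_b=G_{B\setminus\{b\}}$. The solutions of $(G_B,V,k)$ thus correspond exactly to the admissible retractions. Apply Theorem 1 in both cases. ∎

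### 4.2 Ambiguous Triples

The conservative PC algorithm (Ramsey et al., 2006) may declare unshielded triples *ambiguous*. An extension is then allowed to have additional v-structures at these triples. Potential-sink elimination still decides extendability if it ignores the corresponding forbidden pairs. Theorem 1, however, does not carry over unless FPT = W[2].

**Theorem 3.** *With ambiguous triples, REPAIR is W[2]-hard with respect to $k$, even for PDAGs and $U=\emptyset$.*

*Proof.* We reduce from Hitting Set, which is W[2]-complete (see Cygan et al., 2015). We may assume that each set has at least two elements. Create one vertex for each element. For each set $S=\{e_1,\dots,e_\ell\}$, put $g_1=e_1$ and add new vertices $g_2,\dots,g_\ell,r$ with

- undirected edges $g_{i-1}-g_i$ and $g_i-e_i$ for $2\le i\le\ell$;
- arcs $e_i\to r$ for all $i$, and an arc $r\to g_\ell$.

The arcs form no directed cycle. The triples $(g_{i-1},g_i,e_i)$ are unshielded. Declare all other unshielded triples ambiguous, except for those that are v-structures already.

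Suppose that a repair set avoids $S$ and the vertices added for it. In an extension, each $g_i$ with $i\ge2$ points to $g_{i-1}$ or to $e_i$. So a directed path leads from $g_\ell$ to an element of $S$, and it closes a cycle through $r$. This is impossible. Hence replacing each added vertex of a repair set by an element of its set gives a hitting set of no larger size.

Conversely, delete a hitting set. For each $S$, choose a deleted element $e_h$ and put $h'=\max(h,2)$. Order the remaining vertices in four blocks:

1. for each set, the $g_i$ with $2\le i<h'$;
2. the elements;
3. the vertices $r$;
4. for each set, $g_\ell,g_{\ell-1},\dots,g_{h'}$ in this order.

This ordering respects all arcs. The triple centered at $g_{h'}$ has lost a vertex. In every other surviving triple $(g_{i-1},g_i,e_i)$, the center precedes one of the ends. So the ordering defines an extension. ∎

## 5 Conclusions

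We have shown that a partially directed graph within $k$ vertex deletions of a causal model can be repaired in time $2^{O(k\log k)}n^{O(1)}$. One algorithm thus covers both directed feedback vertex sets and chordal vertex deletion. It also extends the maximal orientation task to inconsistent inputs.

The result is theoretical. We have not implemented the algorithm, and the four nested compression loops make its polynomial factor large. Reducing this factor is the main step towards practical use. We also leave open whether an orientation with at most $k$ new v-structures can be found in fixed-parameter time, and how well a minimum repair set can be approximated.
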